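\documentclass[aps,prx,reprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{The critical error of density peak clustering on smooth data with independent errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum algorithms of Sousa and Magano for density peak clustering give a speedup only if the clusters of $N$ points survive density errors much larger than $1/N$. They left the characterization of this critical error open. We study it for samples from a positive, locally Lipschitz density in fixed dimension $D\geq2$, with a fixed smooth kernel and at least two nondegenerate, separated modes. The errors are additive, independent and identically distributed, of scale $\epsilon$, and have a regular upper tail. We prove that the clusters are recovered up to a vanishing fraction of points if and only if the typical gap between the two largest errors tends to zero. The threshold for $\epsilon$ is therefore $N$ for uniform errors, $\sqrt{\log N}$ for Gaussian errors, constant for Laplace errors, and $1/N$ for Cauchy errors. Exact recovery, in contrast, fails for all these laws once $\epsilon\geq N^{-1+\eta}$, for any fixed $\eta>0$. In this model, the condition for a polynomial quantum speedup is false for exact recovery, while approximate recovery is possible classically with nearly linearly many queries.
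\end{abstract}

\maketitle

\section{Introduction}

Many quantum algorithms for machine learning replace an exactly computed quantity by an estimate. What they gain depends on how much error the learning method can absorb, and this is often harder to determine than the cost of the estimate.

Density peak clustering (DPC)~\cite{RL}, a close relative of quick shift~\cite{VS}, is a good example. It assigns a density to each of $N$ points and links every point to its nearest neighbor of higher density, using $\mathcal O(N^2)$ distance queries. Building on Ref.~\cite{MBO}, Sousa and Magano~\cite{SM} estimate the densities to error $\epsilon$ and obtain a quantum algorithm with $\widetilde{\mathcal O}(N/\epsilon+N^{3/2})$ queries. This speedup, and those they give for three related problems, require the largest tolerable error $\epsilon_{\rm crit}$ to be much larger than $1/N$. They construct a toy dataset with $\epsilon_{\rm crit}=\Theta(1/N)$, observe numerically that $\epsilon_{\rm crit}$ is nearly constant on more natural data, and ask for a characterization.

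Two notions of recovery appear in their work. The first is used to define $\epsilon_{\rm crit}$.

\vspace{0.2cm}
\noindent\textbf{Exact recovery.} With probability tending to one, DPC returns the same partition with and without errors.
\vspace{0.2cm}

\noindent The second is the asymptotic form of what their experiments measure.

\vspace{0.2cm}
\noindent\textbf{Approximate recovery.} The fraction of pairs that are together in one partition and apart in the other tends to zero in probability.
\vspace{0.2cm}

\noindent In our setting this is equivalent to the adjusted Rand index tending to one.

\begin{table*}[t]
\begin{ruledtabular}
\begin{tabular}{lccccc}
Law of the errors & Uniform & Gaussian & Laplace & Student, $\mu$ degrees & Cauchy\\
\hline
Spacing $a(N)$ & $N^{-1}$ & $(\log N)^{-1/2}$ & $1$ & $N^{1/\mu}$ & $N$\\
Approximate recovery holds iff $\epsilon$ is & $o(N)$ & $o(\sqrt{\log N})$ & $o(1)$ & $o(N^{-1/\mu})$ & $o(N^{-1})$\\
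Exact recovery requires $\epsilon$ at most & \multicolumn{5}{c}{$N^{-1+o(1)}$ in every case}
\end{tabular}
\end{ruledtabular}
\caption{\label{tab}Critical errors of DPC under assumptions (A1)--(A4) of Section~\ref{sec:model}. Spacings are given up to constant factors.}
\end{table*}

We treat both notions for smooth multimodal data in fixed dimension. The errors have the form $\epsilon\xi_i$, where the $\xi_i$ are independent copies of a variable with a regular upper tail. Let $a(N)$ be the typical gap between the two largest of $\xi_1,\dots,\xi_N$. Our main result, Theorem~\ref{thm:approx}, is that
\begin{equation}
\text{approximate recovery}\iff \epsilon\,a(N)\to0 .
\end{equation}
The critical error is thus set by the extremes of the errors. Laws with the same variance can have very different thresholds (Table~\ref{tab}). For Gaussian errors the threshold grows with $N$, and the clusters survive errors much larger than the densities themselves.

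The reason is that a path of nearest-highers first moves, over a negligible distance, to points whose errors are close to the largest one. If these errors are also close to each other, they nearly cancel in every comparison. The path then follows the gradient of the density.

Exact recovery behaves differently. Theorem~\ref{thm:exact} shows that, in the same setting, it fails whenever $\epsilon\geq N^{-1+\eta}$. The fragility of the toy dataset of Ref.~\cite{SM} is therefore shared, up to a factor $N^{o(1)}$, by all the distributions we consider, including mixtures of two well-separated Gaussians.

Earlier guarantees for DPC and quick shift concern the modes, or points separated by a sufficiently deep valley~\cite{Jiang,JJK,VW}. Arias-Castro and Qiao~\cite{AQ} prove that several other hill-climbing rules recover entire basins of attraction. Zhang and Chen~\cite{ZC} do so for a variant of DPC with an added gradient step, and note that the paths of the original rule are much less understood. We need these paths for comparison, and obtain them as the case $\epsilon=0$ of our argument.

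Without errors, the graph of nearest-highers locally resembles the directed spanning forest~\cite{BB}. We borrow from its study~\cite{CSST,GS} the plan of exploring a path, recording the regions known to be empty, and using symmetry after a renewal. The renewals constructed there rely on the geometry of half-balls, which errors destroy. We replace them by approximate renewals obtained from an exponential waiting time (Appendix~\ref{app:flow}, Step~3). At the opposite extreme of pure noise, each point attaches to its nearest predecessor in a random order, a process studied by Aldous~\cite{Aldous}.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:dpc} recalls DPC and states the theorems. Section~\ref{sec:pre} collects standard tools. Sections~\ref{sec:approx} and~\ref{sec:exact} derive the theorems from five claims, which are proved in the appendices. Section~\ref{sec:query} turns to query complexity, and Section~\ref{sec:conc} concludes.

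\section{Data and error model}\label{sec:model}

The points $x_1,\dots,x_N$ are drawn independently from a density $f$ on $\R^D$, with the Euclidean distance. Write $\varphi(x)=\chi(|x|/d_c)$ for the kernel, and set
\begin{equation}
\rho_N(x)=\frac1N\sum_{i=1}^N\varphi(x-x_i),\qquad \rho=\E\rho_N .
\end{equation}
The exact density of $x_i$ is $\rho_N(x_i)$. We keep $D$, $f$, $\varphi$ and the separation threshold $\delta_c>0$ fixed as $N\to\infty$, and assume the following.

\begin{enumerate}
\item[(A1)] $D\geq2$, and $f$ is positive, bounded and locally Lipschitz.
\item[(A2)] $\varphi$ takes values in $[0,1]$, has bounded derivatives of every order, is positive at the origin and tends to zero at infinity.
\item[(A3)] $\rho$ has finitely many critical points, all nondegenerate. At least two of them are local maxima, called \emph{modes}. Each mode is the only maximizer of $\rho$ in the closed ball of radius $\delta_c$ around it.
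\end{enumerate}
For example, these hold for the Gaussian kernel and a mixture of two well-separated Gaussians with the same isotropic covariance, provided $\delta_c$ is small enough.

The \emph{basin} of a mode is the set of points that the gradient flow of $\rho$ carries to it. The basins are open and cover almost all of $\R^D$~\cite{AQ}.

The estimated density, or \emph{score}, of $x_i$ is
\begin{equation}
\tilde\rho_i=\rho_N(x_i)+\epsilon\xi_i .
\end{equation}
Here $\epsilon\geq0$ may depend on $N$, and the $\xi_i$ are independent copies of a fixed variable $\xi$, independent of the data. Scores are not clipped to $[0,1]$. Define
\begin{align}
U(n)&=\inf\{t:\Prob[\xi>t]\leq1/n\},\\
a(n)&=U(2n)-U(n).
\end{align}

\begin{enumerate}
\item[(A4)] For $n\geq2$, $a(n)$ is within constant factors of $n^\gamma\mathcal L(n)$, where $\gamma\in\R$ and $\mathcal L$ is positive, continuous and slowly varying. If $\gamma=1/D$, we require $\mathcal L\equiv1$.
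\end{enumerate}
Apart from the proviso at $\gamma=1/D$, this covers every law with a continuous, strictly increasing quantile function in the domain of attraction of an extreme value distribution~\cite{dHF}.

This model idealizes the errors of amplitude estimation, whose law depends on the density being estimated. It also differs from the simulations of Ref.~\cite{SM}, which add Gaussian errors to $\arcsin\rho_N(x_i)$ and then take the sine.

\section{Density peak clustering}\label{sec:dpc}

A point is \emph{higher} than another if it has a larger score. The \emph{nearest-higher} of $x_i$ is the closest higher point. If no higher point lies at distance less than $\delta_c$, then $x_i$ is a \emph{root}. The \emph{path} from $x_i$ follows nearest-highers until it reaches a root, and a cluster consists of the points with a common root. DPC also labels roots of low density as outliers. We ignore these labels, which do not affect the paths.

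We write ``whp'' for ``with probability tending to one''.

\begin{theorem}[Approximate recovery]\label{thm:approx}
Under (A1)--(A4), approximate recovery holds if and only if $\epsilon\,a(N)\to0$. In that case, whp, the modes correspond to distinct roots, and all but $o(N)$ paths end at the root corresponding to the basin in which they start.
\end{theorem}

\begin{theorem}[Exact recovery]\label{thm:exact}
Assume (A1)--(A4) and fix $\eta>0$. If $\epsilon\geq N^{-1+\eta}$, then whp the partitions with and without errors differ.
\end{theorem}

\section{Preliminaries on probability}\label{sec:pre}

The letters $c$ and $C$ denote positive constants independent of $N$ and $\epsilon$. We write $v^\pm=\max(\pm v,0)$.

\subsection{Concentration and regular variation}

Whp $\sup|\rho_N-\rho|=o(1)$. On any fixed compact set, Hoeffding's inequality on a fine grid gives
\begin{equation}\label{eq:unif}
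\|\rho_N-\rho\|_{C^2}\leq N^{-1/2}\log N,
\end{equation}
with a failure probability smaller than any power of $1/N$.

For martingale differences $Y_i$ in a fixed Euclidean space, the inequalities of Doob and of von Bahr and Esseen~\cite{vBE} give
\begin{equation}\label{eq:vbe}
\E\max_j\Big|\sum_{i\leq j}Y_i\Big|^{3/2}\leq C\sum_i\E|Y_i|^{3/2}.
\end{equation}

Potter's bounds~\cite{dHF} state that, for each $\beta>0$ and all $n'\geq n\geq2$, the ratio $\mathcal L(n')/\mathcal L(n)$ and its inverse are at most $C_\beta(n'/n)^\beta$.

\subsection{Poisson processes}

A binomial variable with success probability $q$ is within total variation distance $q$ of a Poisson variable with the same mean~\cite{BH}.

For a Poisson process $\Pi$ of intensity $\Lambda$, the Mecke equation~\cite{LP} reads
\begin{equation}
\E\sum_{y\in\Pi}F(y,\Pi\setminus\{y\})=\int\E F(y,\Pi)\,\Lambda(dy).
\end{equation}
Its multivariate form has the following consequence. Given the first steps of a nearest-higher path in $\Pi$, the remaining points form a Poisson process of intensity $\Lambda$ outside the region that those steps require to be empty.

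\section{Approximate recovery}\label{sec:approx}

\subsection{The effective scale}

Write $\xi_i=U(1/u_i)$, with independent \emph{marks} $u_i$ uniform on $(0,1)$. Small marks give large errors. Set $t_0=-\infty$ and $t_k=\epsilon U(2^k)$ for $k\geq1$, and let
\begin{equation}
r_k=(2^k/N)^{1/D},\qquad\lambda_k=1+|\log r_k|.
\end{equation}
Points with mark at most $2^{-k}$ have error at least $t_k$ and lie about $r_k$ apart. Conversely, an error above $t_k$ requires a mark below $2^{-k}$. Put $k_N=\lfloor\log_2N\rfloor$.

Call $k$ \emph{wide} if $k\leq1$ or
\begin{equation}
t_k-t_{k-1}\geq r_k\lambda_k^4 .
\end{equation}
At a wide index, differences of errors outweigh differences of nearby densities. Let $k_\circ$ be the first index that is not wide, and define
\begin{equation}
k_*=\max(1,k_\circ-2),\quad r=r_{k_*},\quad\lambda=\lambda_{k_*},\quad b=t_{k_*}.
\end{equation}

\begin{claim}\label{cl:scale}
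Suppose $\epsilon\,a(N)\to0$. Then $k_\circ$ exists for large $N$, and $r\to0$. There are a constant $C_0\geq5$, a sequence $\kappa\to0$, and caps $\bar t\in[b,b+\kappa]$ such that whp no error exceeds $\bar t$. Moreover, with $R=r\lambda^{C_0}$ and $e_i=\min(\epsilon\xi_i,\bar t)-b$,
\begin{equation}\label{eq:tail}
N\,\Prob[e_i>t]\leq\kappa t^{-D}\qquad\text{for all }t\geq R.
\end{equation}
If $k_*=1$, then also $\Prob[|e_i|>R]\to0$.
\end{claim}

The next claim says that paths cross wide indices over a short distance. It holds for every $\epsilon$, and also conditionally on $x_1$.

\begin{claim}\label{cl:climb}
Fix a compact set $\K$. Let $0\leq k_0<k_1\leq k_N$, and suppose that all of $k_0,\dots,k_1+1$ are wide. The following holds except with probability $Cr_{k_1}$. If the first point with mark at most $2^{-k_0}$ on the path from $x_1$ lies in $\K$, then the path continues to a point with mark at most $2^{-k_1}$ within a further length $Cr_{k_1}\lambda_{k_1}^3$.
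\end{claim}

These claims are proved in Appendices~\ref{app:scale} and~\ref{app:climb}.

\subsection{Following the gradient}

Fix a noncritical point $x_*$ in the basin of a mode $z$, and a small $\theta>0$. Consider the gradient line from $x_*$ up to the level $\rho(z)-\theta$. On a bounded neighborhood $V$ of this arc, $|\nabla\rho|\geq c$ and there are smooth coordinates $(\Psi,\rho)$, where $\Psi\in\R^{D-1}$ is constant along gradient lines and vanishes on the arc. After shrinking $V$, we may extend $\Psi$ to $\R^D$ with bounded first and second derivatives. For a small fixed $c_*>0$, the set
\begin{equation*}
V_0=\{x\in V:|\Psi|<c_*,\ \rho(x_*)-c_*<\rho<\rho(z)-\theta\}
\end{equation*}
has its closure in $V$. Put $\alpha=10^{-5}/D$ and $\tau=r^{1+5\alpha}$, and define the tube
\begin{equation}
\mathcal T=\{x\in V:|\Psi(x)|<r^{20\alpha}\}.
\end{equation}

We first study an idealized model. Let $\Pi$ be a Poisson process on $V\times\R$ with intensity $nf(y)\,dy\,\nu(dv)$, where $c\leq nr^D\leq C$. The probability measure $\nu$ is supported on $(-\infty,\kappa]$ and satisfies
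\begin{equation}\label{eq:nu}
\nu[0,\infty)\geq\tfrac12,\qquad n\,\nu(t,\infty)\leq\kappa t^{-D}\quad(t\geq R).
\end{equation}
A point $(y,v)$ has score $g(y)+v$, where $g$ is deterministic and
\begin{equation}\label{eq:g}
\|g-\rho\|_{C^1(V)}\leq r^{1/2},\qquad\|g\|_{C^2(V)}\leq C.
\end{equation}

Add a point $(y_0,v_0)$ with $|y_0-x_*|\leq R$ and $|v_0|\leq R$. Let $(y_j,v_j)$ be its successive nearest-highers, with scores $\ell_j$. Let $B_j$ be the closed ball with center $y_j$ and radius $|y_{j+1}-y_j|$. We write $\lesssim$ for inequality up to a factor $C\lambda^C$.

\begin{claim}\label{cl:flow}
If $r$ and $\kappa$ are small enough, then, except with probability $\lesssim r^\alpha$, the path leaves $V_0$ and has the following properties up to its first exit.
\begin{enumerate}
\item[(i)] It exits at a point with $\rho\geq\rho(z)-\theta$. Each $B_j$ lies in $\mathcal T$ and has radius at most $C(R+\kappa)$.
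\item[(ii)] On $B_j$ we have $g\leq\ell_j+v_0^-+Cr\lambda^3$.
\item[(iii)] Every other point $(y,v)$ with $y\in B_j$ satisfies $|g(y)+v-\ell_j|>\tau|y-y_j|$.
\end{enumerate}
The bound is uniform in $g$, $\nu$ and $(y_0,v_0)$.
\end{claim}

The proof is in Appendix~\ref{app:flow}. Properties (ii) and (iii) will let us transfer (i) to the actual sample.

\subsection{Recovery below the threshold}

Suppose $\epsilon\,a(N)\to0$, allowing $\epsilon=0$. By Claim~\ref{cl:scale}, we may replace the errors by the $e_i$, since whp this subtracts the same constant from every score. Condition on $x_1=x_*$.

\emph{The initial part of the path.} Whp the path reaches a point $y_0$ within distance $R$ of $x_*$, with error $|v_0|\leq R$. If $k_*=1$, take $y_0=x_1$. If $k_*\geq2$, apply Claim~\ref{cl:climb} with $k_0=0$ and $k_1=k_*$. This gives a point with mark at most $2^{-k_*}$, and hence $v_0\geq0$. By Eq.~\eqref{eq:tail}, whp no point within distance $R$ of $x_*$ has error above $R$.

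\emph{Decoupling the densities from the path.} Call $x_i$, for $i\geq2$, \emph{special} if $x_i\in\mathcal T$ and $u_i\leq2^{1-k_*}$. This has probability $q\leq Cr^{20\alpha}$. Generate the special points first. If there are $S$ of them, take the remaining points to be the first $N-1-S$ terms of an independent sequence $X_1,X_2,\dots$ of nonspecial points. Define
\begin{equation*}
g(x)=\frac1N\!\sum_{l\leq(N-1)(1-q)}\!\varphi(x-X_l)+q\,\E\varphi(x-X^{\rm sp}),
\end{equation*}
where $X^{\rm sp}$ has the law of a special point. The function $g$ is independent of the special points.

Apply Bernstein's inequality to $S$, and on a fine grid to the contribution of the special points to $\rho_N$ and $\nabla\rho_N$. Whp,
\begin{equation}\label{eq:pert}
\|\rho_N-g\|_{C^1(\R^D\cap\,\mathrm{conv}V)}\leq Cr^{10\alpha}N^{-1/2}\log N\leq\tau .
\end{equation}
The last inequality uses $r\geq N^{-1/2}$. Together with Eq.~\eqref{eq:unif}, this gives Eq.~\eqref{eq:g}.

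Since $q\to0$, we can couple the special points so that whp they equal the restriction to $\mathcal T$ of a Poisson process $\Pi$ independent of $g$. Here $n=(N-1)2^{1-k_*}$, and $\nu$ is the law of $e_i$ given $u_i\leq2^{1-k_*}$. This law satisfies Eq.~\eqref{eq:nu}.

The mean number of points of $\Pi$ within distance $R$ of $x_*$ is $\lesssim1$. By the Mecke equation, whp the conclusions of Claim~\ref{cl:flow} hold for all such starting points with $|v_0|\leq R$, as well as for $x_1$ when $|e_1|\leq R$. In particular they hold for $y_0$.

\emph{Comparison with the actual path.} By (iii) and Eq.~\eqref{eq:pert}, replacing $g$ by $\rho_N$ changes no comparison between $y_j$ and a special point of $B_j$. If $x_1\neq y_0$, then $x_1$ is lower than $y_0$ and plays no further role.

Other nonspecial points can lie in $B_j\subset\mathcal T$ only if $k_*\geq2$. Their errors are then at most $-r\lambda^4$, because $k_*$ is wide. By (ii) and $v_0\geq0$, they are lower than $y_j$, for $g$ and for $\rho_N$. The actual path therefore agrees with the idealized one until it leaves $V_0$.

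\emph{The end of the path.} Choose disjoint small open balls $O_z$ around the modes, each of diameter less than $\delta_c$. By (A3), they and $\theta$ can be chosen so that $O_z$ contains every point within distance $\delta_c$ of $O_z$ at which $\rho\geq\rho(z)-2\theta$. The balls do not depend on $x_*$.

For small $\theta$, the exit point lies in $O_z$. By (ii), its error is at least $-o(1)$. All errors are at most $\kappa$, so every later point has $\rho\geq\rho(z)-\theta-o(1)$. The path thus stays in $O_z$ and ends at the highest sample point there.

This holds whp for almost every $x_*$. Dominated convergence and Markov's inequality prove the second assertion of Theorem~\ref{thm:approx}. Applying that assertion both to $\epsilon$ and to zero error proves approximate recovery.

\subsection{Failure at and above the threshold}

Pass to a subsequence on which $\epsilon\,a(N)\geq c$. We will show that a bounded number of large errors can merge two clusters. The following claim, proved in Appendix~\ref{app:isolated}, ensures that paths notice these errors.

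\begin{claim}\label{cl:isolated}
Suppose $\epsilon\,a(N)\geq c$, and let $G$ be compact. There is a cube $\K$ centered at the origin such that, for every $\beta>0$, some $s\in(0,\delta_c/100)$ has the following property for large $N$. Except with probability $\beta$, if $x_1\in G$ and $u_1\leq1/2$, then the path from $x_1$ visits a point of $\K$ with no higher point within distance $s$.
\end{claim}

Let $G$ be the union of two small closed balls $G_1,G_2$ in different basins. Assign to $x\in\K$ the class $1+\lfloor4|x|/\delta_c\rfloor$, and let $J$ be the largest class.

For any fixed $M$ and large $N$, assumption (A4) provides $M$ consecutive gaps $t_{k+1}-t_k\geq c'$ with $|k-k_N|\leq M$, where $c'$ does not depend on $M$. Take them above $k_N$ if $\gamma\geq0$, and below it otherwise. We can therefore find a constant $Q$ and intervals $I_1,\dots,I_J\subset(0,Q/N)$, of length at least $c/N$, with two properties. Marks in $I_l$ give errors that exceed those of $I_{l+1}$ by more than $1$. Marks in $I_J$ give errors that exceed, by more than $1$, those of marks above $Q/N$.

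Condition on there being no mark below $Q/N$, an event of probability at least $e^{-Q}/2$. Choose $\beta$ small in terms of $Q$ and $G$. With conditional probability bounded below, $x_1\in G_1$, $x_2\in G_2$, and both paths visit points as in Claim~\ref{cl:isolated}.

Divide $\K$ into equal cubes of diameter less than $s$. Whp each holds at least $cN$ sample points. In each cube, choose uniformly one point other than $x_1,x_2$, and redraw its mark uniformly from $I_l$, where $l$ is the class of the cube's center. Call these points \emph{raised}.

The raised points are identifiable from their marks. Each cube contributes a factor at most $1/(cN|I_l|)\leq C$ to the density of the modified law with respect to the original one. There are boundedly many cubes, so this density is bounded by a constant.

Raised points are higher than all others. Those of class $1$ are at mutual distances less than $\delta_c$. Each of the others is within distance less than $\delta_c$ of a raised point of smaller class. Hence all raised points have the same root.

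The paths from $x_1$ and $x_2$ are unchanged until they meet a raised point. They do so at the latest on leaving the points given by Claim~\ref{cl:isolated}. Under the original law, then, there is a probability bounded below that $x_1$ and $x_2$ lie in different basins and share a cluster. Without errors this probability tends to zero. Approximate recovery fails, which completes the proof of Theorem~\ref{thm:approx}.

\section{Exact recovery}\label{sec:exact}

We may assume $\eta\leq1/2$. Set $w=N^{-1+\eta/2}$. Call a sample point $x$ \emph{pivotal} if there is a sample point $x'$ within distance $N^{-1/D}\log N$ such that:
\begin{enumerate}
\item $x$ and $x'$ lie in different clusters of DPC without errors;
\item $\rho_N(x')>\rho_N(x)$;
\item every sample point closer to $x$ than $x'$ has exact density at most $\rho_N(x)+2w$.
\end{enumerate}
Appendix~\ref{app:pivotal} proves that the boundary between two basins produces many such points.

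\begin{claim}\label{cl:pivotal}
Whp there are at least $cN^{\eta/4}$ pivotal points.
\end{claim}

Since $f$ is bounded, whp every ball of radius $3N^{-1/D}\log N$ around a sample point contains at most $k=\lceil\log^{D+1}N\rceil$ points. We can therefore select $N^{\eta/5}$ pivotal points whose balls of radius $N^{-1/D}\log N$ are disjoint.

Fix such a dataset. For a selected $x$, consider the event that $x'$ has mark below $1/(4k)$, that $x$ has mark in $(1/(4k),1/(2k))$, and that all other points of the ball have marks above $1/k$. These events are independent, and each has probability at least $c/k^2$. Whp one of them occurs.

On that event, $x'$ is still higher than $x$. The error of $x$ exceeds those of all closer points by at least
\begin{equation}
\epsilon\,a(k)\geq N^{-1+\eta-o(1)}>2w .
\end{equation}
Thus $x'$ is the nearest-higher of $x$, and the errors put them in one cluster. This proves Theorem~\ref{thm:exact}.

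\section{Consequences for query complexity}\label{sec:query}

\begin{corollary}
Assume (A1)--(A4).
\begin{enumerate}
\item[(a)] Exact recovery with $\epsilon>0$ requires $N/\epsilon\geq N^{2-o(1)}$.
\item[(b)] For Gaussian errors, approximate recovery holds for every constant $\epsilon$.
\item[(c)] For any $m\to\infty$ with $m\leq N$, a classical algorithm approximately recovers the DPC partition with $\mathcal O(Nm)$ distance queries.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b) follow from the two theorems. For (c), run DPC on the first $m$ points alone, and give every other point the cluster of its nearest neighbor among them. By Theorem~\ref{thm:approx} with zero error, whp only $o(m)$ of the first $m$ points are not assigned according to their basin.

For fixed $M$, the balls of radius $Mm^{-1/D}$ around these exceptional points have total mass $o(1)$. A new point has its nearest neighbor within that distance, and in its own basin, with a probability that tends to one as $m\to\infty$ and then $M\to\infty$. Hence all but a vanishing fraction of the points are assigned according to their basins.
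\end{proof}

All four query bounds of Ref.~\cite{SM} contain the term $N/\epsilon$. By (a), none is polynomially smaller than $N^2$ at a precision that preserves the whole partition. Part (b) agrees with the experiments of that work, since $\sqrt{\log N}$ changes by only a third between $N=2^8$ and $N=2^{14}$. By (c), however, $N^2$ is not the right classical benchmark for approximate recovery on such data.

\section{Conclusion}\label{sec:conc}

For smooth multimodal data and independent additive errors with a regular tail, we have determined the threshold for approximate recovery by DPC. It is the reciprocal of the spacing between the largest errors. Its order of growth does not depend on the data distribution or on the fixed dimension. For exact recovery, the critical error is at most $N^{-1+o(1)}$.

Some questions remain. We have not proved a matching lower bound for exact recovery. Our constants depend on the dimension, so the results do not describe the high-dimensional deterioration seen in Ref.~\cite{SM}, and they do not exclude a quantum advantage there. The Heaviside kernel, shrinking bandwidths, and errors whose law varies from point to point are also outside our assumptions.

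\appendix
\onecolumngrid

\section{Proof of Claim~\ref{cl:scale}}\label{app:scale}

For $k\geq2$, put $\omega_k=(t_k-t_{k-1})/r_k=\epsilon\,a(2^{k-1})/r_k$. By (A4), consecutive $\omega_k$ are within constant factors of each other, and $\omega_{k_N+i}\to0$ for every fixed integer $i$. Thus $k_\circ$ exists, $k_N-k_\circ\to\infty$, and $r\to0$.

If $\gamma\geq1/D$, Potter's bounds and the proviso in (A4) give $\omega_k\leq C\omega_{k_N}$ for $2\leq k\leq k_N$. Then $k_*=1$, and summing a geometric series gives $t_k-b\leq C\omega_{k_N}r_k$.

If $\gamma<1/D$, Potter's bounds and $\omega_{k_\circ}<\lambda_{k_\circ}^4$ give $\omega_k\leq C\lambda^4(r/r_k)^{c_1}$ for $k>k_*$, with some $c_1\in(0,1)$. Summing gives
\[
t_k-b\leq C\lambda^4(r/r_k)^{c_1}r_k .
\]

In both cases, for a large enough $C_0$, there is a positive sequence $\kappa'\to0$ such that $t_k-b\leq\kappa'r_k$ whenever $k\leq k_N$ and $r_k\geq R/2$. Also $t_{k_N+i}-b\to0$ for every fixed $i\geq0$. Choose $i_N\to\infty$ so slowly that $\bar t=t_{k_N+i_N}$ satisfies $\bar t-b\to0$. Enlarge $\kappa'$ so that $\bar t-b\leq\kappa'$. Some error exceeds $\bar t$ with probability at most $2^{1-i_N}$.

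Let $t\geq R$. If $t\geq\kappa'$, then $\Prob[e_i>t]=0$. Otherwise, take the largest $k$ with $\kappa'r_k\leq t$. Then $k\leq k_N$ and $r_k\geq t/(2\kappa')\geq R/2$, so
\[
N\,\Prob[e_i>t]\leq N2^{-k}=r_k^{-D}\leq(2\kappa'/t)^D .
\]
This proves Eq.~\eqref{eq:tail} with $\kappa=2\kappa'$.

Finally, if $k_*=1$, the bounds on $\omega_2$ give $\epsilon\leq Cr\lambda^4=o(R)$. Hence $\Prob[|e_i|>R]\to0$. \qed

\section{Proof of Claim~\ref{cl:climb}}\label{app:climb}

By increasing $C$, we may assume that $r_{k_1}$ is small. For each $k\leq k_1+1$, consider the event that every ball of radius $r_k\lambda_k$, centered within distance $1$ of $\K$, contains a point with mark at most $2^{-k}$. A grid argument bounds its failure probability by $Cr_k^{-D}\exp(-c\lambda_k^D)\leq Cr_k$. These failure probabilities sum to at most $Cr_{k_1}$.

Condition on all positions, which fixes the $C$-Lipschitz function $\rho_N$. Explore the path by revealing marks in order of distance from the current point, until a higher point appears. A rejected point can never be higher at a later step, and unrevealed marks remain independent and uniform. A candidate is higher exactly when its mark lies in some interval $(0,u)$, up to an endpoint. Given that it is accepted, its mark is uniform on this interval.

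Suppose that the path has just reached its first point with mark at most $2^{-k}$, where $k_0\leq k<k_1$. As long as the current mark exceeds $2^{-k-1}$, the current error is at most $t_{k+1}$. On the covering event, a point with error at least $t_{k+2}$ lies within distance $r_{k+2}\lambda_{k+2}$. This point is higher, because $k+2$ is wide. Each such step therefore has length at most $Cr_k\lambda_k$.

During $\lceil\lambda_k^2\rceil$ of these steps, the path travels at most $Cr_k\lambda_k^3$. If $k\geq2$, a candidate can be higher only if its error exceeds $t_k-Cr_k\lambda_k^3>t_{k-1}$. So $u\leq2^{1-k}$, which is trivially true for $k\leq1$ as well.

Every step with $u\leq2^{1-k}$ reaches a mark at most $2^{-k-1}$ with conditional probability at least $1/4$. The probability of $\lceil\lambda_k^2\rceil$ such steps without success is at most $(3/4)^{\lambda_k^2}\leq Cr_k$. Summing the probabilities and the lengths over $k$ proves the claim. The total length is less than $1$, so the covering events apply throughout. \qed

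\section{Proof of Claim~\ref{cl:flow}}\label{app:flow}

Let $A$ be a large constant, and define the search radius $s_j=A(R+v_j^+)$. It is at most $A(R+\kappa)$.

We say that the path is \emph{alive} at time $j$ if it has made $j$ steps, has stayed in $V_0$, and satisfies (ii) for $B_0,\dots,B_{j-1}$. A live path makes its next step if there is a higher point within distance $s_j$, and dies otherwise. A dead path stays at its last position, and we set $s_j=0$ for it. Let $\F_j$ be generated by this process up to time $j$, and put $T=\lceil r^{-1-\alpha}\rceil$.

Given $\F_j$, for a live path, the points with score above $\ell_j$ form a Poisson process of the original intensity outside
\[
\mathcal H_j=B_0\cup\dots\cup B_{j-1}.
\]
At all scores, the points not yet visited have at most the original intensity.

Since $|\nabla g|\geq c$, we can integrate along the gradient for each fixed error. For a small ball $B\subset V$ of radius $s$ and an interval $I$, this gives
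\begin{equation}\label{eq:coarea}
\E\#\{(y,v)\in\Pi:y\in B,\ g(y)+v\in I\}\leq Cr^{-D}s^{D-1}|I| .
\end{equation}

\subsection*{Step 1: the path dies only by leaving $V_0$}

Except with probability $Cr$, every ball of radius $r\lambda$ near $V_0$ contains a point with nonnegative error. On this event, a ball of that radius centered at $y_j+\tfrac12s_j\nabla g(y_j)/|\nabla g(y_j)|$ contains a higher point, provided $A$ is large. So the search succeeds.

On the same event,
\begin{equation}\label{eq:ahead}
\max_{B_j}g\leq\ell_j+v_j^-+Cr\lambda .
\end{equation}
If the radius of $B_j$ is at most $2r\lambda$, this follows from the Lipschitz bound. Otherwise, every point of $B_j$ is within distance $Cr\lambda$ of a Poisson point with nonnegative error in the interior of $B_j$. That point is not higher than $y_j$, so $g\leq\ell_j$ there.

Since $\ell_{j+1}>\ell_j$, Eq.~\eqref{eq:ahead} implies $v_{j+1}^-\leq v_j^-+Cr\lambda$. Given $\F_j$ and $y_{j+1}$, the error $v_{j+1}$ has the law $\nu$ conditioned to exceed a threshold. It is therefore nonnegative with probability at least $1/2$. A run of $\lambda^2$ negative errors before time $T$ has probability at most $CT2^{-\lambda^2}\leq Cr$. Without such a run, Eq.~\eqref{eq:ahead} gives (ii).

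Thus, except with probability $Cr$, the path can die by time $T$ only by leaving $V_0$.

\subsection*{Step 2: step lengths and progress}

Put $p=D(1-\alpha)$, so that $\max(3/2,D-1)\leq p<D$. By Eq.~\eqref{eq:nu}, for $t\geq R$, the next step finds an error above $t$ with conditional probability at most $\min\{1,C\kappa(s_j/t)^D\}$. Integrating gives
\[
\E[s_{j+1}^p\mid\F_j]\leq CR^p+C\kappa^{p/D}s_j^p .
\]
For small $\kappa$, the last coefficient is at most $1/2$. Hence
\begin{equation}\label{eq:mom}
\E s_j^p\lesssim r^p\qquad\text{for all }j .
\end{equation}

By Eqs.~\eqref{eq:coarea} and~\eqref{eq:mom}, the probability that a given step is made and raises the score by at most $\beta r$ is $\lesssim\beta$. Markov's inequality, applied to the number of such steps, gives for deterministic $i$ and $m$
\begin{equation}\label{eq:prog}
\Prob\big[\text{alive at }i+m,\ \ell_{i+m}-\ell_i<\beta rm/2\big]\lesssim\beta .
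\end{equation}
All scores on the path lie in $[-1,2]$. Taking $i=0$, $m=T$ and $\beta=10r^\alpha$ shows that the path is alive at time $T$ with probability $\lesssim r^\alpha$.

\subsection*{Step 3: approximate renewal}

Divide time into blocks of $L=\lceil r^{-1/(8D)}\rceil$ steps. Set
\[
h=rL^{0.8},\qquad\beta=L^{-0.05},\qquad m=\lceil L^{0.95}\rceil .
\]
Call a point \emph{tall} if its error exceeds $h$, and \emph{short} otherwise. By Eq.~\eqref{eq:mom}, a live path visits a tall point in a given block with probability $\lesssim L(r/h)^{3/2}=L^{-0.2}$.

Let $M_j$ be the original intensity of short points that lie in $\mathcal H_j$ and have score above $\ell_j$. Fix a block starting at time $i$. Let $\sigma$ be the first time in $[i,i+m]$ at which the path is dead or $M_\sigma\leq\beta$. If there is none, put $\sigma=i+m$. We show that
\begin{equation}\label{eq:renew}
\Prob[\text{alive at }\sigma,\ M_\sigma>\beta]\lesssim\beta .
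\end{equation}

Put $\sigma_0=i$. For $l\geq1$, let $\sigma_l\geq i$ be the first time at which the path is dead or its score exceeds $\ell_i+2lh$. Let $\mathcal A_l$ be the region of $V\times\R$ corresponding to short points with score above $\ell_i+2(l+1)h$. By (ii), a short point of $B_j$ has score at most $\ell_j+2h$. If the path is alive at $\sigma_l$, then no part of $\mathcal A_l$ lies over $\mathcal H_{\sigma_l}$.

Condition on $\F_{\sigma_l}$ and on all points outside $\mathcal A_l$. Continue the exploration with the points of $\mathcal A_l$ deleted, growing each search ball continuously. This exploration is now deterministic, and it agrees with the true one until the latter meets a point of $\mathcal A_l$.

Consider the first portion of $\mathcal A_l$ of intensity $\beta$ that it sweeps. This portion contains a Poisson point with probability $1-e^{-\beta}$. In that case, the true exploration reaches time $\sigma_{l+1}$ having swept intensity at most $\beta$ of $\mathcal A_l$. The same conclusion holds trivially if the deterministic exploration never sweeps that much. Therefore
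\[
\Prob[\text{dead at }\sigma_{l+1}\text{ or }M_{\sigma_{l+1}}\leq\beta\mid\F_{\sigma_l}]\geq1-e^{-\beta}.
\]

One of the first $\lceil\lambda^2/\beta\rceil$ trials succeeds, except with probability $e^{-\lambda^2}$. These trials span a range of scores of length $\lesssim rL^{0.85}$. By Eq.~\eqref{eq:prog}, a path that lives for $m$ more steps gains at least $rL^{0.9}/2$, except with probability $\lesssim\beta$. This proves Eq.~\eqref{eq:renew}.

\subsection*{Step 4: symmetry after the renewal}

Condition on $\F_\sigma$, with the path alive and $M_\sigma\leq\beta$. Let $B$ be the ball of radius $\Delta=rL^2$ around $y_\sigma$. Keep only the short points in $B$ with score above $\ell_\sigma$, and modify this configuration three times.

\begin{enumerate}
\item Add independent short points, both in $\mathcal H_\sigma$ and at scores at most $\ell_\sigma$, to restore a full Poisson process of short points on $B$. An added point is higher than $y_\sigma$ with probability at most $\beta$.
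\item Replace $f$ by the constant $f(y_\sigma)$. Since $f$ is locally Lipschitz, the two processes can be coupled to agree except with probability $Cr^{-D}\Delta^{D+1}=CrL^{2D+2}$.
\item Replace $g$ by its tangent affine function at $y_\sigma$. Scores move by at most $C\Delta^2$. By the Mecke equation and Eq.~\eqref{eq:coarea}, the order of two points, possibly including $y_\sigma$, changes with probability at most $C(\Delta/r)^Dr^{-D}\Delta^{D+1}=CrL^{4D+2}$.
\end{enumerate}
The last two probabilities are at most $CL^{-6}$.

Let $W'$ be the displacement of the path from $y_\sigma$ in the final configuration after $i+L-\sigma$ steps, stopping early if there is no higher point. Let $\perp$ denote projection orthogonal to $\nabla g(y_\sigma)$. The law of the final configuration, with its scores, is invariant under the isometry that fixes the axis through $y_\sigma$ in the direction $\nabla g(y_\sigma)$ and negates the orthogonal component.

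Put $\Theta=rL^{1.04}$ and $\phi(W)=W^\perp\mathbf 1\{|W|\leq\Theta\}$. The symmetry gives $\E[\phi(W')\mid\F_\sigma]=0$.

The true displacement is $W=y_{i+L}-y_\sigma$. If the path survives the block and visits no tall point in it, all its search balls after time $\sigma$ lie in $B$, because $CLh<\Delta$. Then $W=W'$ unless one of the three modifications fails. If the path is dead at $\sigma$, then $W=0$.

Let $q_i$ be the probability that the path dies in this block. Combining these observations with Eq.~\eqref{eq:renew} gives
\[
\E\big|\E[\phi(W)\mid\F_\sigma]\big|\lesssim\Theta(\beta+q_i).
\]
By Eq.~\eqref{eq:mom}, the sum $S_i=s_i+\dots+s_{i+L-1}$ satisfies $\E S_i^{3/2}\lesssim(rL)^{3/2}$. Since $|W|\leq S_i$, removing the truncation costs $\lesssim(rL)^{3/2}\Theta^{-1/2}=rL^{0.98}$. We conclude that
\begin{equation}\label{eq:bias}
\E\big|\E[W^\perp\mid\F_\sigma]\big|\lesssim rL^{0.99}+\Theta q_i .
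\end{equation}

\subsection*{Step 5: summing over blocks}

The derivative $\Psi'$ annihilates $\nabla\rho$, and $|\nabla g-\nabla\rho|\leq r^{1/2}$. Therefore
\[
\Psi(y_{i+L})-\Psi(y_\sigma)=\Psi'(y_\sigma)W^\perp+\mathcal O\big(r^{1/2}|W|+|W|^{3/2}\big).
\]
Also $\E|\Psi(y_\sigma)-\Psi(y_i)|\lesssim rm$. With Eq.~\eqref{eq:bias}, the block increment $Y_i=\Psi(y_{i+L})-\Psi(y_i)$ satisfies
\[
\E\big|\E[Y_i\mid\F_i]\big|\lesssim rL^{0.99}+\Theta q_i .
\]

There are $\lceil T/L\rceil$ blocks, and $\sum_iq_i\leq1$. The expected total of the absolute conditional means is therefore $\lesssim r^{-\alpha}L^{-0.01}+\Theta\lesssim r^{124\alpha}$.

By Eq.~\eqref{eq:vbe}, the maximum of the remaining martingale has expectation at most
\[
C\Big(\sum_i\E S_i^{3/2}\Big)^{2/3}\lesssim\big(r^{-\alpha}(rL)^{1/2}\big)^{2/3}\lesssim r^{0.3}.
\]
The same expression bounds $\E\max_iS_i$, which controls the positions and balls within each block. Since $|\Psi(y_0)|\leq CR$, Markov's inequality shows that all balls up to time $T$ lie in $\mathcal T$, except with probability $\lesssim r^{104\alpha}$.

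By Steps 1 and 2, the path leaves $V_0$ by time $T$, except with probability $\lesssim r^\alpha$. It does not leave through the side, since it stays in $\mathcal T$. It does not leave through the bottom, since
\[
\rho(y_j)\geq\ell_0-\kappa-r^{1/2}>\rho(x_*)-c_* .
\]
This proves (i).

\subsection*{Step 6: absence of near ties}

Given $\F_j$, consider the event that an unvisited point within distance $s_j$ has score within $\tau s_j$ of $\ell_j$. By Eq.~\eqref{eq:coarea}, its probability is at most
\[
\min\{1,C\tau(s_j/r)^D\}\leq C\tau^{p/D}(s_j/r)^p .
\]
The probability that this happens at some $j<T$ is $\lesssim T\tau^{1-\alpha}\lesssim r^\alpha$.

Outside this event, (iii) holds for all unvisited points. In particular, $\ell_{j+1}-\ell_j>\tau|y_{j+1}-y_j|$ at every step. Adding these inequalities and using the triangle inequality proves (iii) for the earlier points of the path as well. \qed

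\section{Proof of Claim~\ref{cl:isolated}}\label{app:isolated}

Let $\varrho=\min_G\rho>0$ and $G'=\{\rho\geq\varrho/4\}$. Choose $\K$ to contain the $(\delta_c+1)$-neighborhood of the compact set $G'$. A root has no higher point within distance $s$, so we may disregard paths that end in $\K$. We use the ratios $\omega_k$ of Appendix~\ref{app:scale}.

Suppose first that $\gamma<1/D$. Potter's bounds give $\omega_k\geq c\,2^{c(k_N-k)}$ for $2\leq k\leq k_N$. Hence all $k\leq k_N-i_0$ are wide, for some constant $i_0$. In this case put $k_0=0$.

Suppose now that $\gamma\geq1/D$. Let $k_0\geq1$ be the first index with $t_{k_0+1}\geq t_1+\varrho/2$. The gaps $t_k-t_{k-1}$, for $k\geq2$, grow geometrically up to a constant factor, and consecutive gaps are comparable. Hence $t_k-t_{k-1}\geq c$ for all $k\geq k_0$, and all indices in $[k_0,k_N-i_0]$ are wide, for some constant $i_0$. Whp, a point outside $G'$ that is higher than $x_1$ has error at least $t_1+\varrho/2>t_{k_0}$, and so has mark below $2^{-k_0}$.

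In both cases, the path first reaches a mark at most $2^{-k_0}$ within distance $\delta_c$ of $G'$. Take a large constant $i>i_0$ and put $k=\max(k_0,k_N-i)$. If $k>k_0$, apply Claim~\ref{cl:climb}. Except with probability $C2^{-i/D}+o(1)$, the path reaches a point of $\K$ with mark at most $2^{-k}$.

The gap $t_k-t_{k-1}$ is bounded below by a positive constant depending on $i$. For small $s$, any higher point within distance $s$ must therefore have mark below $2^{1-k}\leq2^{i+2}/N$. The probability that two points with such marks lie within distance $s$ of each other is at most $C4^is^D$. Choosing first $i$ and then $s$ proves the claim. \qed

\section{Proof of Claim~\ref{cl:pivotal}}\label{app:pivotal}

Throughout this appendix, DPC is run without errors. Put $h=N^{-(1+\eta/4)/D}$, so that $w\leq h$ and $N^2h^Dw=N^{\eta/4}$.

The set of noncritical points of $\rho$ is connected, because $D\geq2$. It is covered by the closures of finitely many basins. Hence two of these closures meet at a noncritical point $x_*$. Following the flow for a short time shows that both basins contain points arbitrarily close to $x_*$ on its level set. Choose such points $y^1$ and $y^2$.

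Let $\K=\{\rho\geq\rho(x_*)/4\}$. Whp, every point higher than a sample point near $x_*$ lies in $\K$.

\subsection*{Step 1: reduction to a deterministic ordering function}

Whp the exact densities of the sample points in $\K$ differ pairwise by more than $N^{-6}$. Indeed, the self terms and the mutual terms cancel, so
\[
\rho_N(x_i)-\rho_N(x_j)=F(x_i)-F(x_j),\qquad F=\frac1N\sum_{l\neq i,j}\varphi(\cdot-x_l).
\]
The function $F$ is independent of $x_i$ and $x_j$, and is $C^2$-close to $\rho$ as in Eq.~\eqref{eq:unif}.

By (A3), finitely many fixed balls cover $\K$ such that, on each, a first or second directional derivative of $F$ is bounded away from zero. Integrating along lines shows that $\{x\in\K:|F(x)-t|\leq s\}$ has volume at most $C\sqrt s$. With $s=N^{-6}$, a union bound over the pairs gives failure probability $\mathcal O(1/N)$.

The possible functions $\rho_N$ have uniformly bounded derivatives of every order. For each $l$, such a class has an $s$-net in the uniform norm on $\K$ of size at most $\exp(C_ls^{-D/l})$~\cite{KT}. The subclass satisfying Eq.~\eqref{eq:unif} on $\K$ therefore contains an $N^{-7}$-net $\mathcal G$ with
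\[
\log|\mathcal G|=N^{o(1)}.
\]
Whp, some $g\in\mathcal G$ is within $N^{-7}$ of $\rho_N$ on $\K$, and so orders the sample points of $\K$ exactly as $\rho_N$ does.

\subsection*{Step 2: very close points share a cluster}

Whp any two sample points near $x_*$ at distance at most $Ch$ share a cluster. To see this, suppose that two points of different clusters are at distance $s<\delta_c$. Replace the lower one by its nearest-higher, which is within distance $s$ of it. This gives a pair in different clusters at distance at most $2s$.

Each repetition produces a new point, since the two paths are disjoint and strictly increasing. For any fixed $k$, we would obtain $k$ sample points within distance $C_kh$ of each other. This has probability at most $C_kN(Nh^D)^{k-1}$, which tends to zero when $k>1+4/\eta$.

\subsection*{Step 3: close pairs across the boundary}

Fix $g\in\mathcal G$. For now, let the sample be a Poisson process of intensity $Nf$, and run DPC on its points in $\K$ with scores $g$.

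Let $\pi$ be the projection orthogonal to $\nabla\rho(x_*)$. Near $x_*$, the coordinates $(\pi x,g(x))$ are bi-Lipschitz, uniformly over $\mathcal G$. Choose the first axis parallel to $\pi y^2-\pi y^1$.

Take a fixed thin coordinate box, elongated along this axis, whose two ends are small neighborhoods of $y^1$ and $y^2$ contained in the respective basins. Divide it into cells of sides $h,\dots,h,w$. A \emph{row} is a line of cells along the first axis. The number of rows is of order $h^{2-D}/w$.

Reveal the sample in slabs $\{\ell-w<g\leq\ell\}$, in decreasing order of $\ell$. The points above a slab determine their own clusters. \emph{Color} each location in the slab by the cluster of the nearest point above the slab. The coloring is known before the points of the slab are revealed.

Call a row \emph{active} if some color occupies at least half of the $f$-mass of one cell, and at most half of that of another. Two adjacent cells then have the same property. Call the row \emph{successful} if it contains sample points in adjacent cells whose locations have different colors.

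An active row is successful with conditional probability at least $c(Nh^{D-1}w)^2$. Rows in the same slab are conditionally independent. By a Chernoff bound, the event that at least half of the rows are active but fewer than $cN^2h^Dw=cN^{\eta/4}$ are successful has probability at most $\exp(-cN^{\eta/4})$.

Conditioning on the sample size being $N$ multiplies this bound by at most $C\sqrt N$. By a union bound, whp this event occurs for no $g\in\mathcal G$.

\subsection*{Step 4: counting pivotal points}

Take $g$ as in Step 1, so that the colors are true clusters. By Theorem~\ref{thm:approx} with zero error, whp all but $o(N)$ sample points belong to the cluster of their basin. For fixed $M$, the locations within distance $MN^{-1/D}$ of an exceptional point have volume $o(1)$.

A fixed location in the box has a sample point above its slab within distance $MN^{-1/D}$, except with probability $e^{-cM^D}$. Indeed, it suffices to find a sample point in a ball of comparable radius placed in the direction of $\nabla\rho$, because $\nabla g$ is close to $\nabla\rho$ and $w=o(N^{-1/D})$.

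Letting $M$ grow slowly, we see that whp all but an $o(1)$ fraction of each end of the box has the color of its basin. These two colors differ. Hence at least half of the rows are active, and at least $cN^{\eta/4}$ are successful.

The two points in a successful row share a cluster by Step 2, but their locations have different colors. One of them, say $x$, therefore lies in a different cluster from the nearest point $x'$ above its slab.

We have $\rho_N(x')>\rho_N(x)$, since $g$ and $\rho_N$ induce the same order. Every closer point has $g\leq g(x)+w$, and hence exact density at most $\rho_N(x)+2w$. Finally, the preceding estimate with $M$ of order $\log N$, together with a union bound over a grid, shows that whp $|x-x'|\leq N^{-1/D}\log N$ for all such points. So $x$ is pivotal. Different rows give different points, which proves the claim. \qed

\end{document}
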